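\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Rec}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The limits of integer L-shaped cuts for the stochastic vehicle routing problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The disaggregated integer L-shaped method for the vehicle routing problem with stochastic demands first computes a constant lower bound on the recourse for each fleet size. It then tries to improve on this constant by cutting and branching. This paper determines what the improvement is worth when the fleet is large. We fix the capacity and a finite family of demand distributions. On every instance with $n$ customers in the unit disc, a tree of subexponential size proves no more than the deterministic optimum plus the best such constant, up to $o(n)$. This holds even if each node has the convex hull of its solutions and all path, set, edge-set, and aggregated cuts with their best coefficients. A second formula gives the best bound attainable with between $3^n$ and $n^{o(n)}$ leaves. On random instances with Poisson demands, both values miss the optimum by a constant factor. For uniform locations, unit means, and capacity 10, reducing the gap to 8\% takes $n^{\Omega(n)}$ nodes. We also introduce inequalities that are separable by one minimum cut. At most $n$ of them make the root relaxation asymptotically exact on the same random instances.
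\end{abstract}

\section{Introduction}

The integer L-shaped method \citep{LL93} replaces the recourse function of a two-stage stochastic program by a variable, which it bounds from below with cuts. Each cut imposes a bound on some first-stage solutions and is switched off on all others. For the vehicle routing problem with stochastic demands (VRPSD), three decades of work have produced cuts that stay active on larger and larger sets of solutions. The disaggregated integer L-shaped (DL-shaped) method of \citet{PLCG22} was a major step in this direction. It uses one recourse variable per customer, together with path cuts (P-Cuts) and set cuts (S-Cuts). Large fleets nevertheless remain difficult. Among the instances introduced with the method, it solves 329 of the 330 with two vehicles, but only 55 of the 330 with seven.

Before generating any cut, the DL-shaped method computes a constant $L_m$ that bounds the recourse of all solutions with $m$ routes. This constant ignores travel costs, and on the benchmarks of \citet{PLCG22} it misses about half of the recourse. We ask how much of the missing part the cuts and the branching can recover when the fleet is large. The answer is that a tree of subexponential size asymptotically gains nothing over the best possible choice of $L_m$.

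We make three contributions. First, Theorem \ref{thm:main} determines, on every instance and up to $o(n)$, the best bound that a tree can prove. For subexponential trees, it is the least value of
\[
\text{travel cost of }x\ +\ \text{recourse cost of }x'
\]
over all pairs of solutions with the same number of routes. For trees with between $3^n$ and $n^{o(n)}$ leaves, it is the least value over all pairs with the same depot edges. The result covers any disaggregation of the recourse and both of the usual recourse policies. It is unaffected by better cut coefficients, exact separation, or stronger routing inequalities. Second, we introduce trip cuts, which are not subject to this limit and need no monotonicity assumption. Third, Theorem \ref{thm:random} compares the two approaches on random Euclidean instances. The usual cuts leave an explicit constant gap until the tree has $n^{\Omega(n)}$ leaves, whereas $n$ trip cuts leave a vanishing relative gap at the root.

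Section \ref{sec:lit} reviews earlier work, and Section \ref{sec:form} defines the problem, the cuts, and the trees. Section \ref{sec:strength} determines their strength. The trip cuts are the subject of Section \ref{sec:trip}. Section \ref{sec:random} treats random instances and gives numerical examples, and Section \ref{sec:conc} concludes.

\section{Related literature}\label{sec:lit}

Lower bounding functionals based on partial routes were introduced by \citet{HH99} and developed by \citet{LLV02}, \citet{JRGL14}, and \citet{HS23}. \citet{PLCG22} proposed the P-Cuts and S-Cuts for monotonic recourse functions. \citet{LJCC25} showed that superadditivity is the property on which their validity rests, extended them to optimal restocking, and generalized them to edge-set cuts. \citet{OF25} placed such inequalities in a common framework of disaggregations and activation functions, which we adopt.

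The known results on the strength of these cuts compare one family with another. \citet{LJCC25} give instances on which one edge-set cut does the work of arbitrarily many older inequalities. For a scenario-optimal policy, \citet{OF26} prove that several families are dominated by their scenario recourse inequalities. We know of no earlier work that identifies the bound proved by all the cuts together, or that accounts for branching.

Exponential lower bounds on branch-and-bound trees are classical in deterministic integer programming; see \citet{Ch80} and \citet{DDM23}. The closest in spirit to ours is that of \citet{FP17} for random Euclidean traveling salesman instances. Those bounds exploit a weak relaxation of the feasible set. Here the convex hull of the feasible set is available at every node, and the loss comes only from the recourse cuts.

Our analysis of random instances uses the radial bound of \citet{HR85} and a regional bin-packing construction, as in \citet{BCSS92}. \citet{LJCC25} derive asymptotic bounds of this kind on the optimal value of the VRPSD. The closest inequalities to the trip cuts are those of \citet{OF26}, which bound the number of restocking trips in a set through its total demand in each scenario. The trip cuts use weights that account for the overflow of each vehicle separately. Replacing demands by weights that are valid for one vehicle is a known device in deterministic routing \citep{LS15}.

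\section{Mathematical formulation}\label{sec:form}

Throughout the paper, we fix a capacity $Q$ and a finite family $\mathcal F$ of distributions on $[0,\infty)$ with means in $(0,Q]$. The Poisson distributions with means $1,\dots,Q$ are an example. An instance has a set $N$ of $n$ customers in the unit disc centered at the depot $0$, Euclidean costs $c_{ij}$, and a set $M$ of allowed fleet sizes. The demands $\xi_i$ are independent, with distributions in $\mathcal F$ and means $\mu_i$. We write $v(S)=\sum_{i\in S}v_i$ for any vector $v$. The edges with both ends in $S\subseteq N$ form the set $E(S)$, and those with exactly one end in $S$ form $\partial S$.

A route is feasible if its expected demand is at most $Q$. It then has at most $k$ customers, where $k$ depends only on $Q$ and $\mathcal F$. A solution partitions $N$ into $m\in M$ feasible routes. It is encoded by edge variables $x_{ij}\in\{0,1\}$ and $x_{0i}\in\{0,1,2\}$, and by binary variables $z_m$ that indicate the fleet size. We treat the $z_m$ as coordinates of $x$. The set of solutions is $\X\neq\emptyset$, and the travel cost of $x$ is $c(x)$.

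Under the detour-to-depot (DTD) policy, each failure at customer $i$ causes a round trip of cost $2c_{0i}$. A vehicle that has served a total demand $s$ has had
\[
\varphi(s)=\max\{\lceil s/Q\rceil-1,\,0\}
\]
failures. For all $s,s'\ge0$, this function satisfies
\begin{equation}\label{eq:phi}
\varphi(s)+\varphi(s')\le\varphi(s+s')\le\varphi(s)+\varphi(s')+1.
\end{equation}
Under the optimal restocking (OR) policy, the vehicle may also restock between consecutive customers $i$ and $j$, at an extra cost $c_{0i}+c_{0j}-c_{ij}$. It follows the best rule based on the demands seen so far. In both cases, $\Rec(r)$ is the expected recourse cost of route $r$ in its better orientation, and $\Rec(x)$ is the sum over the routes of $x$. The problem is
\[
Z^*=\min_{x\in\X}\ c(x)+\Rec(x).
\]

\begin{proposition}\label{prop:basic}
Under either policy, a feasible route with $t$ customers has travel cost at most $2t$ and recourse cost at most $2$. If each of its customers is moved by at most $\eps$, these costs change by at most $2\eps t$ and $4\eps t$, respectively.
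\end{proposition}
\begin{proof}
The claims on travel costs follow from the triangle inequality. Each failure follows the delivery of a full load, so the expected number of failures is at most $1$ under any restocking rule. The DTD recourse is thus at most $2$, and the OR recourse is no larger. Moving the customers changes the cost of a failure by at most $2\eps$, and that of each of the $t-1$ possible preventive returns by at most $4\eps$. This holds for every rule and orientation, hence also for their minimum.
\end{proof}

A \emph{disaggregation} splits the recourse cost of each feasible route into non-negative shares, one for each of its customers. We fix an arbitrary one. Let $q_i(x)$ be the share of $i$ in the route of $x$ that serves it, and let $q_U(x)=\sum_{i\in U}q_i(x)$. The master problem minimizes $c(x)+\theta(N)$, where $\theta_i\ge0$ stands for $q_i(x)$. To allow cuts that are valid only in a subtree, we state the next definitions for a subset $Y\subseteq\X$.

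\begin{definition}\label{def:ils}
Let $W$ be an affine function such that each $x\in Y$ has $W(x)=1$ or $W(x)\le0$. In the first case, $x$ is called active. An integer L-shaped cut for $Y$ is an inequality
\begin{equation}\label{eq:ils}
\theta(U)\ge L^0+(L^1-L^0)\,W(x),
\end{equation}
where $\emptyset\ne U\subseteq N$, $L^0\le L^1$, $q_U(x)\ge L^0$ for all $x\in Y$, and $q_U(x)\ge L^1$ for all active $x\in Y$.
\end{definition}

\begin{definition}\label{def:regular}
Two solutions are $S$-equivalent if their routes with at least two customers of $S$ are the same. The cut \eqref{eq:ils} is regular if there is a set $S\supseteq U$, with $|S|\le k|U|$, such that $q_U(x')\ge L^1$ for every $x'\in Y$ that is $S$-equivalent to an active solution.
\end{definition}

\begin{proposition}\label{prop:regular}
An integer L-shaped cut is regular in each of the following cases:
\begin{itemize}
\item[(a)] $U=N$;
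\item[(b)] $W$ depends only on the variables of the edges in $E(U)$;
\item[(c)] some set $S\supseteq U$ with $2\le|S|\le k$ lies on a single route in every active solution.
\end{itemize}
\end{proposition}
\begin{proof}
In case (a), take $S=N$. Two $N$-equivalent solutions are equal. In case (b), take $S=U$. Any edge of $E(U)$ that is used lies on a route with two customers of $U$, so a solution that is $U$-equivalent to an active one is itself active. In case (c), such a solution contains the same route through $S$, and therefore has the same value of $q_U$.
\end{proof}

Case (a) contains the cuts of \citet{LL93} and every lower bounding functional of the form \eqref{eq:ils} on a single recourse variable, whatever its function $W$. Case (b) contains the P-Cut of a path $p=(i_1,\dots,i_t)$ and the S-Cut of a set $S$:
\begin{align}
\sum_{j=1}^t\theta_{i_j}&\ge\Rec(p)\Big(\sum_{j=1}^{t-1}x_{i_ji_{j+1}}-t+2\Big),\label{eq:pcut}\\
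\theta(S)&\ge L(S)\Big(x(E(S))-|S|+\lceil\mu(S)/Q\rceil+1\Big).\label{eq:scut}
\end{align}
Here $L(S)\ge0$ is a lower bound on the recourse of any partition of $S$ into $\lceil\mu(S)/Q\rceil$ feasible paths. When the recourse is superadditive, the proof of Theorem 1 of \citet{LJCC25} gives a disaggregation for which both families are valid. Case (b) also contains their edge-set cuts and the set cuts of \citet{OF25}. Case (c) contains the route and partial-route cuts on two or more customers.

For $Y\subseteq\X$, let $L_m(Y)$ be the least recourse cost of a solution in $Y$ with $m$ routes, or $0$ if there is none. The strongest version of the initial inequality of the DL-shaped method is
\begin{equation}\label{eq:fleet}
\theta(N)\ge\sum_{m\in M}L_m(Y)\,z_m.
\end{equation}

\begin{definition}\label{def:tree}
A tree splits each inner node into $v\le a$ and $v\ge a+1$, where $v$ is a coordinate of $x$ and $a,a+1$ are in its domain. Let $Y$ be the set of solutions that reach a leaf. The bound of this leaf is the infimum of $c(x)+\theta(N)$ subject to $x\in\operatorname{conv}(Y)$, $\theta\ge0$, inequality \eqref{eq:fleet}, and all regular cuts for $Y$. The bound of the tree is the least bound of its leaves. We denote by $\BC(\ell)$ the largest bound of a tree with at most $\ell$ leaves.
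\end{definition}

A cut that is regular at a node remains regular at its descendants. Hence $\BC(\ell)$ limits any algorithm that branches on variables and uses these cuts, whatever its branching rule, separation routines, and routing inequalities. This includes the DL-shaped method. Definition \ref{def:tree} does not cover branching on sets, or inequalities in $\theta$ of other forms, such as general-purpose solver cuts or the multi-route-split inequalities of \citet{HS23}.

\section{Strength of the integer L-shaped cuts}\label{sec:strength}

This section shows that $\BC(\ell)$ is governed by the two values
\begin{align*}
Z_1&=\min\{c(x)+\Rec(x') : x,x'\in\X\text{ have the same number of routes}\},\\
Z_2&=\min\{c(x)+\Rec(x') : x,x'\in\X,\ x_{0i}=x'_{0i}\text{ for all }i\in N\}.
\end{align*}
They satisfy $Z_1\le Z_2\le Z^*$. The value $Z_1$ is obtained by adding $L_m(\X)$ to the optimum of the deterministic problem with $m$ vehicles, and minimizing over $m$.

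The idea is to mix a small proportion of a solution with low recourse into a solution with low travel cost. The mixture has almost the same travel cost as the latter, but no regular cut can charge it much more recourse than the former. We construct the mixture, show that branching leaves most of it intact, and then check the cuts.

\subsection{Mixing two solutions}

Fix $\eps\in(0,1)$. Let $(x^A,x^B)$ attain $Z_1$ (Case 1) or $Z_2$ (Case 2), so that the value in question is $c(x^A)+\Rec(x^B)$. All constants in this section depend only on $\eps$, $Q$, and $\mathcal F$, and $n$ is assumed to be large in terms of them.

Partition the disc into finitely many cells of diameter at most $\eps$. The \emph{type} of a customer consists of its cell and its demand distribution. In Case 2, it also includes the value $x^A_{0i}=x^B_{0i}$. A \emph{pattern} is a sequence of between $1$ and $k$ types, so that each route, given an orientation, has a pattern.

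Consider the pairs of multisets of patterns that have the same cardinality and contain each type equally often. They are the non-negative integer solutions of a fixed homogeneous system of integer linear equations. By Gordan's lemma, such a system has a finite set of nonzero solutions of which every solution is a non-negative integer combination \citep[Section 16.4]{Sc86}. We call these generators \emph{kernels}. By matching equal types on its two sides, we view a kernel as a set of typed \emph{positions} with two ways of routing them, plan A and plan B. The two plans use equally many routes. Let $K$ be the number of kernels, let $h$ be the largest number of positions in one, and set
\[
b=\lceil 2h^2k^2/\eps^3\rceil,\qquad \alpha=\frac{\eps}{2Khb},\qquad \omega=\frac1{(b!)^h2^b}.
\]

A \emph{group} of kernel $\kappa$ has one customer of the right type for each position of $\kappa$. A \emph{block} of kernel $\kappa$ has $b$ such customers for each position, and thus at most $hb$ slots for customers. A \emph{grouping} of the block partitions it into $b$ groups. A \emph{layout} is a grouping together with a choice of plan for each group. A block has at most $1/\omega$ layouts.

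The pattern multisets of $x^A$ and $x^B$ form a sum of kernels, in which $\kappa$ appears, say, $a_\kappa$ times. Let $n_\kappa=\lfloor a_\kappa/b\rfloor$ if this number is at least $\alpha n$, and $n_\kappa=0$ otherwise. For each $\kappa$, set aside $a_\kappa-bn_\kappa$ \emph{leftover} groups, which will be routed by plan A. They contain at most $Khb(\alpha n+1)\le\eps n$ customers in total. Divide the other customers into fixed \emph{pools}, one for each kernel $\kappa$ and each slot of a block of $\kappa$, with $n_\kappa$ customers of the right type in each. An \emph{arrangement} fills $n_\kappa$ numbered blocks of each kernel $\kappa$ by assigning each of its pools bijectively to these blocks.

\begin{proposition}\label{prop:mix}
Every arrangement and choice of layouts defines a solution in $\X$ with as many routes as $x^A$. In Case 2, it has the same depot edges as $x^A$. If all its groups are switched to plan A, the travel cost is at most $c(x^A)+2\eps n$. If all of them, including the leftover groups, are switched to plan B, the recourse cost is at most $\Rec(x^B)+4\eps n$.
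\end{proposition}
\begin{proof}
Each route has the pattern of a route of $x^A$ or $x^B$. It is therefore feasible, and in Case 2 it gives each customer the value of $x_{0i}$ recorded in its type. There are $a_\kappa$ groups of kernel $\kappa$. Using plan A everywhere thus reproduces the pattern multiset of $x^A$, and using plan B everywhere reproduces that of $x^B$. The cost bounds follow from Proposition \ref{prop:basic}. Switching the plan of a group does not change the number of routes.
\end{proof}

\subsection{Effect of branching}

\begin{proposition}\label{prop:branch}
There is a constant $\delta>0$ with the following property. Consider a tree with at most $e^{\delta n}$ leaves in Case 1, or at most $n^{\delta n}$ leaves in Case 2. One can choose an arrangement and the layouts of at most $\eps n/(hb)$ blocks so that all choices of layouts for the other blocks lead to the same leaf.
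\end{proposition}
\begin{proof}
Once the arrangement is fixed, each coordinate of $x$ is either constant or a function of the layout of one block. The choices of layouts that reach a node thus form a product set, with one factor per block. Call a block \emph{restricted} at the node if its factor omits some layout. It suffices to find an arrangement and a leaf whose product set is nonempty and has at most $\eps n/(hb)$ restricted blocks. Draw the arrangement and the layouts uniformly and independently. Let $V$ be the number of restricted blocks at the leaf that is reached.

\emph{Case 1.} Condition on any arrangement. Some leaf is reached with probability at least $e^{-\delta n}$, whereas a leaf with $j$ restricted blocks is reached with probability at most $(1-\omega)^j\le e^{-\omega j}$. The choice $\delta=\omega\eps/(hb)$ gives the result.

\emph{Case 2.} Now the only non-constant coordinates are binary variables of edges inside a block. For each leaf, consider the edges between pooled customers that are fixed to $1$ by branching on the way to it. Let $F$ be this set for the leaf that is reached. We first show that
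\begin{equation}\label{eq:FV}
\Ex|F|\ge\omega\,\Ex V.
\end{equation}
Condition on the arrangement and take a block $\beta$. Consider the nodes that are the first, on their path from the root, to branch on a non-constant variable of $\beta$. The solution passes through at most one of them, and it passes through one whenever $\beta$ ends up restricted. The event of reaching such a node is independent of the layout of $\beta$. Given this event, the branching variable equals $1$ with probability at least $\omega$. The probability that $F$ has an edge inside $\beta$ is therefore at least $\omega$ times the probability that $\beta$ is restricted. Summing over the blocks proves \eqref{eq:FV}.

Next, let $\sigma=\min\{\alpha/4,\ \omega\eps/(3hb)\}$, $s=\lfloor\sigma n\rfloor$, and $\delta=\sigma/2$. Take a leaf that can be reached and for which $|F|\ge2s$. Its set $F$ is a union of disjoint paths, so it contains $s$ pairwise disjoint edges. Reaching the leaf requires the two ends of each of these edges to lie in the same block. Reveal the blocks of the $2s$ ends one at a time. Given the earlier ones, each is uniform among at least $\alpha n-2s\ge\alpha n/2$ possibilities. The leaf is thus reached with probability at most $(2/(\alpha n))^s$. For large $n$, a union bound gives
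\[
\mathbb P(|F|\ge2s)\le n^{\sigma n/2}\Big(\frac2{\alpha n}\Big)^{\lfloor\sigma n\rfloor}\le\frac1n.
\]
Since $|F|\le n$, we get $\Ex|F|\le2s+1\le3\sigma n$. By \eqref{eq:FV}, some outcome has $V\le3\sigma n/\omega\le\eps n/(hb)$.
\end{proof}

\subsection{Effect of the cuts}

The next proposition isolates the weakness of a cut that must be switched off on all inactive solutions.

\begin{proposition}\label{prop:cube}
Let $w$ be an affine function on $\mathbb R^d$ that equals $1$ or is non-positive at each point of $\{0,1\}^d$. If $w(\eps\one)>0$, then $w(t^*)=1$ for some $t^*\in\{0,1\}^d$ with fewer than $1/\eps$ zero coordinates.
\end{proposition}
\begin{proof}
Let $w_1,\dots,w_d$ be the slopes of $w$, and let $J=\{j:w_j<0\}$. The vertex $t^*$ whose zero coordinates are those of $J$ maximizes $w$ over $[0,1]^d$. The maximum is positive, so $w(t^*)=1$. For $j\in J$, changing coordinate $j$ gives a vertex of value $1+w_j<1$, which forces $w_j\le-1$. Hence
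\[
0<w(\eps\one)=1+\sum_{j=1}^d w_j(\eps-t^*_j)\le1-\eps|J|.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$, there are $\delta>0$ and $n_0$, depending only on $\eta$, $Q$, and $\mathcal F$, with the following property. For every instance with $n\ge n_0$ customers, either policy, and any disaggregation,
\begin{align*}
Z_1\le\BC(\ell)\le Z_1+\eta n&\qquad\text{if }1\le\ell\le e^{\delta n},\\
Z_2\le\BC(\ell)\le Z_2+\eta n&\qquad\text{if }3^n\le\ell\le n^{\delta n}.
\end{align*}
The lower bounds hold without any cut other than \eqref{eq:fleet}.
\end{theorem}
\begin{proof}
At the root, inequality \eqref{eq:fleet} and the convex hull give the bound $Z_1$. A tree with $3^n$ leaves can fix all the variables $x_{0i}$. At a leaf with solution set $Y\neq\emptyset$, the same constraints then give $\min_Yc+\min_Y\Rec$, and the least of these values is $Z_2$.

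For the upper bounds, let $\eps=\eta/17$, and let $\delta$ be the smaller of the two constants of Proposition \ref{prop:branch}. Apply that proposition to a given tree, and let $Y$ be the solution set of the resulting leaf. The blocks without a prescribed layout are called free. The customers outside these blocks are called frozen, and there are at most $2\eps n$ of them.

Let $\pi$ consist of a uniformly random grouping of each free block, and number the resulting groups $1,\dots,d$. For $t\in\{0,1\}^d$, let $x^\pi(t)\in Y$ be the solution in which group $j$ follows plan A if $t_j=0$ and plan B if $t_j=1$. The map $t\mapsto x^\pi(t)$ is affine, and we extend it to $[0,1]^d$. Define
\[
\bar x=\Ex_\pi\,x^\pi(\eps\one),\qquad \bar\theta_i=\Ex_\pi\,q_i(x^\pi(\one))+\eps\quad(i\in N).
\]
The point $\bar x$ lies in $\operatorname{conv}(Y)$. All the solutions involved have the same number $m$ of routes, and $\bar\theta(N)\ge\Ex_\pi\Rec(x^\pi(\one))\ge L_m(Y)$. Thus \eqref{eq:fleet} holds.

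Now take a regular cut \eqref{eq:ils}, with its set $S$. Let $P_\pi$ be the number of groups among $1,\dots,d$ that contain at least two customers of $S$. We claim that, for every $\pi$,
\begin{equation}\label{eq:claim}
L^0+(L^1-L^0)\,W(x^\pi(\eps\one))\le q_U(x^\pi(\one))+2h\min\{1/\eps,\,P_\pi\}.
\end{equation}
If $W(x^\pi(\eps\one))\le0$, the left-hand side is at most $L^0\le q_U(x^\pi(\one))$. Otherwise it is at most $L^1$, and Proposition \ref{prop:cube} gives an active solution $x^\pi(t^*)$ such that $t^*$ has fewer than $1/\eps$ zeros. Obtain $t'$ from $t^*$ by setting to $1$ the coordinates of all groups with at most one customer of $S$. Then $x^\pi(t')$ is $S$-equivalent to $x^\pi(t^*)$, so regularity gives $L^1\le q_U(x^\pi(t'))$. The solutions $x^\pi(t')$ and $x^\pi(\one)$ differ in at most $\min\{1/\eps,P_\pi\}$ groups. By Proposition \ref{prop:basic}, the shares in one group add up to at most $2h$. This proves \eqref{eq:claim}.

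Two given customers of the free blocks share a group with probability at most $1/b$, so $\Ex_\pi P_\pi\le|S|^2/(2b)$. Bounding a minimum by a geometric mean, we obtain
\[
2h\,\Ex_\pi\min\{1/\eps,P_\pi\}\le2h\min\Big\{\frac1\eps,\frac{|S|^2}{2b}\Big\}\le\frac{2h|S|}{\sqrt{2\eps b}}\le\frac{2hk|U|}{\sqrt{2\eps b}}\le\eps|U|.
\]
Since $W$ is affine, averaging \eqref{eq:claim} over $\pi$ shows that $(\bar x,\bar\theta)$ satisfies the cut.

It remains to evaluate this point with Propositions \ref{prop:basic} and \ref{prop:mix}. Switching the plan of a group adds at most $2$ per customer to the travel cost, and at most $2$ per customer to the recourse cost. In $\bar x$, the free groups follow plan B with weight $\eps$. Counting also the frozen customers, we get
\begin{align*}
c(\bar x)&\le\big(c(x^A)+2\eps n\big)+2\eps n+4\eps n,\\
\bar\theta(N)&\le\big(\Rec(x^B)+4\eps n\big)+4\eps n+\eps n.
\end{align*}
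The bound of the leaf, and hence of the tree, is at most $c(x^A)+\Rec(x^B)+17\eps n$.
\end{proof}

We close the section with a counterexample showing that some condition such as regularity is needed.

\begin{proposition}\label{prop:irregular}
If all integer L-shaped cuts are allowed, the root bound can equal $Z_2+n/4$ for arbitrarily large $n$.
\end{proposition}
\begin{proof}
Let $n$ be a multiple of $4$, let $M=\{n/2\}$, and let the demands be uniform on $[0,Q]$. Every route then has two customers. Place a set $H$ of $n/2$ customers at one point at distance $1$, and the others at the depot. A solution with $a=x(E(H))\le n/4$ has travel cost $n-2a$ and DTD recourse $a$. Hence $Z_2=n/2$ and $Z^*=3n/4$. With equal shares on each route, $\theta_i\ge\frac12\sum_{j\in H\setminus\{i\}}x_{ij}$ is an integer L-shaped cut for each $i\in H$. These cuts add up to $\theta(H)\ge x(E(H))$, which gives the bound $Z^*$.
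\end{proof}

\section{Trip cuts}\label{sec:trip}

An S-Cut loses its whole value as soon as one extra vehicle enters the set. This section gives inequalities that lose only one trip per extra vehicle. We work under the DTD policy. Let the variable $y_i\ge0$ represent the expected number of failures at customer $i$ when each route follows its better orientation, and set $\theta_i=2c_{0i}y_i$. For a set $C$ of customers, let $g(C)=\Ex\,\varphi(\xi(C))$.

\begin{definition}
A vector $u\in\mathbb R^N$ is admissible if $u(C)\le1+g(C)$ for every nonempty $C\subseteq N$ with $\mu(C)\le Q$. The trip cut of such a vector and a set $S\subseteq N$ is
\begin{equation}\label{eq:tcut}
y(S)+\tfrac12x(\partial S)\ge u(S).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:tvalid}
The trip cuts are valid. For a given $u$, they can be separated by one minimum cut computation.
\end{proposition}
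\begin{proof}
The routes of a solution meet $S$ in $x(\partial S)/2$ maximal runs of consecutive customers. Suppose that a run with customer set $C$ starts after a total demand $s$ has been served. By \eqref{eq:phi}, it contains $\varphi(s+\xi(C))-\varphi(s)\ge\varphi(\xi(C))$ failures. Taking expectations gives $y(C)+1\ge g(C)+1\ge u(C)$. Summing over the runs gives \eqref{eq:tcut}.

For separation, give each edge the capacity $x_{ij}/2$. Join a source to each customer $i$ with capacity $(u_i-y_i)^+$, and join $i$ to the depot with an additional capacity $(y_i-u_i)^+$. The cut that separates $S$ and the source from the other nodes has capacity $\frac12x(\partial S)+y(S)-u(S)$ plus a constant.
\end{proof}

For $t\ge0$, let $N_t=\{i\in N:c_{0i}>t\}$. There are at most $n$ nonempty sets of this form, and we call their trip cuts \emph{radial}.

\begin{proposition}\label{prop:radial}
Let $u$ be admissible. Any point $(x,y)\ge0$ that satisfies the radial trip cuts has
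\[
c(x)+\theta(N)\ge2\sum_{i\in N}c_{0i}u_i.
\]
The right-hand side is also a lower bound on $Z^*$ under the OR policy.
\end{proposition}
\begin{proof}
Since $c_{ij}\ge|c_{0i}-c_{0j}|$, we have $c(x)\ge\int_0^1x(\partial N_t)\,dt$. Therefore
\[
c(x)+\theta(N)\ge\int_0^1\big(x(\partial N_t)+2y(N_t)\big)\,dt\ge2\int_0^1u(N_t)\,dt=2\sum_{i\in N}c_{0i}u_i.
\]
Under the OR policy, the total cost is the expected length of all depot-to-depot trips. Each trip is at least twice as long as the range of $t$ for which it visits $N_t$. If a route meets $N_t$ in a set $C\neq\emptyset$, its vehicle makes at least $1+\varphi(\xi(C))$ trips that visit $C$. The expected number of trips that visit $N_t$ is thus at least $u(N_t)$, and we integrate as before.
\end{proof}

\section{Random instances}\label{sec:random}

This section compares the two families of inequalities on instances with an unlimited fleet. The locations are drawn independently from any distribution on the disc. Independently of the locations and of the other customers, each customer receives the demand distribution $a\in\mathcal F$ with probability $f_a>0$. Let $R$ be the distance from a random location to the depot, and let $D=\min_{v\in\mathbb R}\Ex|R-v|$.

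\subsection{Asymptotic gaps}

A \emph{configuration} is a nonempty multiset $C$ of members of $\mathcal F$ whose means add up to at most $Q$. Let $m_a(C)$ be the multiplicity of $a$ in $C$, and define $g(C)$ as for a set of customers with these distributions. Consider the linear program
\begin{equation}\label{eq:lp}
\gamma=\min\Big\{\sum_C(1+g(C))\lambda_C\ :\ \sum_Cm_a(C)\lambda_C=f_a\ \ (a\in\mathcal F),\ \ \lambda\ge0\Big\}.
\end{equation}
An optimal dual solution $(u_a)$ has $\sum_af_au_a=\gamma$. Giving each customer the weight of its distribution yields an admissible vector $u$, which we use below.

Let $\Delta(C)$ be the largest value of $g(C)-g(C')-g(C'')$ over all splittings of $C$ into two nonempty parts, with $\Delta(C)=0$ if $|C|=1$. By \eqref{eq:phi}, $\Delta(C)\ge0$. Let $\Lambda$ be the largest value of $\sum_C\lambda_C\Delta(C)$ over the optimal solutions of \eqref{eq:lp}.

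\begin{theorem}\label{thm:random}
The following statements hold almost surely as $n\to\infty$.
\begin{itemize}
\item[(a)] Under either policy, $Z^*/n\to2\gamma\,\Ex R$.
\item[(b)] Under the DTD policy, the linear relaxation with the radial trip cuts has value $Z^*-o(n)$.
\item[(c)] Let $\eta\in(0,1)$, and let $\delta$ be given by Theorem \ref{thm:main}. Under either policy and for any disaggregation,
\[
\BC(n^{\delta n})\le Z^*-\big(2\Lambda D-\eta-o(1)\big)\,n.
\]
\end{itemize}
\end{theorem}
\begin{proof}
By the law of large numbers, $\frac2n\sum_ic_{0i}u_i\to2\gamma\,\Ex R$. Propositions \ref{prop:tvalid} and \ref{prop:radial} then give the lower bound in (a), and show that (a) implies (b).

Fix $\eps>0$. Partition the disc into finitely many Borel cells of diameter at most $\eps$, and choose a representative point in each. Let $w_j$ be the probability of cell $j$. Let $R_\eps$ be the distance to the depot after a random location is moved to its representative, so that $|R_\eps-R|\le\eps$. We compute costs as if every customer were at its representative. By Proposition \ref{prop:basic}, this changes any sum $c(x)+\Rec(x')$ by at most $6\eps n$. We use DTD costs, which bound the OR costs from above.

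Let $\lambda$ be an optimal solution of \eqref{eq:lp} that attains $\Lambda$. Cell $j$ contains $(w_jf_a+o(1))n$ customers with distribution $a$. For each configuration $C$, we can therefore form $(w_j\lambda_C+o(1))n$ routes of configuration $C$ inside this cell, and serve the remaining $o(n)$ customers individually. When $|C|\ge2$, we order each route as $(0,p',p'',0)$, where $p'$ and $p''$ correspond to the parts $C'$ and $C''$ that attain $\Delta(C)$. Call this solution $x$. A route of configuration $C$ at distance $\rho$ has travel cost $2\rho$ and recourse cost $2\rho\,g(C)$. Hence
\[
Z^*\le\big(2\gamma\,\Ex R_\eps+6\eps+o(1)\big)\,n.
\]
Letting $\eps\to0$ along a sequence completes the proof of (a) and (b).

For (c), take each configuration $C$ with $|C|\ge2$ and sort its routes by distance. Pair the farther half with the nearer half, leaving out a median route if their number is odd. Consider a pair $(0,p',p'',0)$ and $(0,\tilde p',\tilde p'',0)$, at distances $\rho\ge\tilde\rho$. Replace it by
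\[
(0,p',\tilde p'',0)\qquad\text{and}\qquad(0,\tilde p',p'',0).
\]
This gives a solution $x'$ with the same depot edges as $x$. Traverse each new route starting from its farther part. The two routes then have total recourse cost
\[
2\rho\big(g(C')+g(C'')\big)+2\tilde\rho\big(2g(C)-g(C')-g(C'')\big)
=2(\rho+\tilde\rho)\,g(C)-2(\rho-\tilde\rho)\Delta(C).
\]
The sum of $\rho-\tilde\rho$ over the pairs of configuration $C$ is the total absolute deviation of the distances of its routes from their median. It equals $(\lambda_C\min_v\Ex|R_\eps-v|+o(1))n$, which is at least $(\lambda_C(D-\eps)+o(1))n$. Consequently,
\[
Z_2\le c(x)+\Rec(x')\le\big(2\gamma\,\Ex R_\eps-2\Lambda(D-\eps)+6\eps+o(1)\big)\,n.
\]
Letting $\eps\to0$ and using (a) gives $Z_2\le Z^*-(2\Lambda D-o(1))n$. Theorem \ref{thm:main} now yields (c).
\end{proof}

The gap in (c) is positive for the Poisson demands on which the DL-shaped method is commonly run, apart from two degenerate cases.

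\begin{proposition}\label{prop:positive}
Suppose that $\mathcal F$ consists of Poisson distributions and that $Q$ is an integer. If some configuration has two elements and $R$ is not almost surely constant, then $\Lambda D>0$.
\end{proposition}
\begin{proof}
The assumption on $R$ gives $D>0$. Suppose that an optimal solution of \eqref{eq:lp} uses only singletons. By the second inequality of \eqref{eq:phi}, merging a small amount of them into a configuration of two elements does not increase the cost. Some optimal solution therefore uses a configuration $C$ with $|C|\ge2$. In any splitting of $C$, both parts have demand exactly $Q$ with positive probability. The first inequality of \eqref{eq:phi} is strict on this event, so $\Delta(C)>0$.
\end{proof}

\subsection{Numerical examples}

Let $Q=10$, and let all demands be Poisson with mean $1$. Write $g_j$ for the value of $g$ on $j$ customers. The Poisson distribution gives
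\[
g_2<10^{-5},\quad g_5\approx0.01370,\quad g_8\approx0.1842,\quad g_9\approx0.2945,\quad g_{10}\approx0.41855.
\]
The ratio $(1+g_j)/j$ is at least $1/7$ for $j\le7$, and it is smallest at $j=10$. Thus $\gamma=(1+g_{10})/10$, the weights are $u_i=\gamma$, and $\Lambda\ge(g_{10}-2g_5)/10$.

First, let the locations be uniform on the disc. Then $\Ex R=2/3$ and $D=(2-\sqrt2)/3$, so
\[
\frac{2\Lambda D}{2\gamma\,\Ex R}\ge\frac{g_{10}-2g_5}{1+g_{10}}\Big(1-\frac1{\sqrt2}\Big)>0.0807.
\]
By Theorem \ref{thm:random}, proving a lower bound of $0.92\,Z^*$ with regular cuts almost surely requires $n^{\Omega(n)}$ leaves. For comparison, there are only $n^{O(n)}$ solutions, and dynamic programming over subsets solves the instance in $2^nn^{O(1)}$ steps. With the radial trip cuts, the relative gap at the root tends to zero.

For the cuts of \citet{PLCG22}, a gap at the root already appears at benchmark size. Place 50 customers at one point at distance $1$, and 50 at the depot. The trip cut of the far customers gives the bound $100\gamma\approx14.185$. Five full routes through them attain this value, so it equals $Z^*$.

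Now let $\bar x$ be the average of all solutions that serve the far customers with six routes and the near customers individually. A set $S$ of $s$ far customers has
\[
|S|-\bar x(E(S))=s-\frac{44\,s(s-1)}{50\cdot49}.
\]
This concave function exceeds $2$ at $s=3$, exceeds $8$ at $s=10$, and equals $6$ at $s=50$. It is therefore at least $\lceil s/10\rceil+1$ for $3\le s\le50$, so the factor multiplying $L(S)$ in \eqref{eq:scut} is non-positive. Adding near customers to $S$ cannot increase this factor. The corresponding factor in \eqref{eq:pcut} is no larger, and it is also non-positive for any path with an edge at a near customer.

Every remaining cut has coefficient at most $2g_2$, and coefficient $0$ if it involves no far customer. For an S-Cut, this is seen by placing its one or two far customers first on a path. All these cuts are thus satisfied by $\theta_i=2g_2$ for the far customers and $\theta_i=0$ for the others. So is \eqref{eq:fleet}, because serving the far customers individually shows that $L_{56}(\X)\le100g_1$. With every P-Cut, every S-Cut, and the convex hull of the solutions, the root bound is therefore at most $12+100g_2<12.001$. This is a gap of more than 15\%, which one trip cut closes.

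\section{Conclusion}\label{sec:conc}

When the fleet is large, regular integer L-shaped cuts allow the master problem to pay the travel cost of one solution and the recourse cost of another. A subexponential tree forces these two solutions to agree only on the number of routes. A tree with $n^{o(n)}$ leaves can force them to agree on the depot edges, and asymptotically on nothing more. Better coefficients and better separation do not change these limits. On random Euclidean instances, trip cuts close the resulting gap at the root.

The two theorems are asymptotic, and the constants obtained from Gordan's lemma are not explicit. We have not tested the trip cuts in a solver, so their effect on benchmark instances remains to be measured. Proposition \ref{prop:irregular} also points to cuts that bound the share of a few customers through the edges leaving them. Their strength on longer routes, and the effect of branching on sets, are natural next questions.

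\begin{thebibliography}{99}

\bibitem[Bramel et~al.(1992)]{BCSS92}
Bramel, J., Coffman, E.~G., Shor, P.~W., and Simchi-Levi, D. (1992). Probabilistic analysis of the capacitated vehicle routing problem with unsplit demands. \emph{Operations Research}, 40(6).

\bibitem[Chv\'atal(1980)]{Ch80}
Chv\'atal, V. (1980). Hard knapsack problems. \emph{Operations Research}, 28(6).

\bibitem[Dey et~al.(2023)]{DDM23}
Dey, S.~S., Dubey, Y., and Molinaro, M. (2023). Lower bounds on the size of general branch-and-bound trees. \emph{Mathematical Programming}, 198. arXiv:2103.09807.

\bibitem[Frieze and Pegden(2017)]{FP17}
Frieze, A. and Pegden, W. (2017). Separating subadditive Euclidean functionals. \emph{Random Structures \& Algorithms}, 51(3).

\bibitem[Haimovich and Rinnooy~Kan(1985)]{HR85}
Haimovich, M. and Rinnooy~Kan, A.~H.~G. (1985). Bounds and heuristics for capacitated routing problems. \emph{Mathematics of Operations Research}, 10(4).

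\bibitem[Hjorring and Holt(1999)]{HH99}
Hjorring, C. and Holt, J. (1999). New optimality cuts for a single-vehicle stochastic routing problem. \emph{Annals of Operations Research}, 86.

\bibitem[Hoogendoorn and Spliet(2023)]{HS23}
Hoogendoorn, Y.~N. and Spliet, R. (2023). An improved integer L-shaped method for the vehicle routing problem with stochastic demands. \emph{INFORMS Journal on Computing}, 35(2).

\bibitem[Jabali et~al.(2014)]{JRGL14}
Jabali, O., Rei, W., Gendreau, M., and Laporte, G. (2014). Partial-route inequalities for the multi-vehicle routing problem with stochastic demands. \emph{Discrete Applied Mathematics}, 177.

\bibitem[Laporte and Louveaux(1993)]{LL93}
Laporte, G. and Louveaux, F.~V. (1993). The integer L-shaped method for stochastic integer programs with complete recourse. \emph{Operations Research Letters}, 13(3).

\bibitem[Laporte et~al.(2002)]{LLV02}
Laporte, G., Louveaux, F.~V., and Van~Hamme, L. (2002). An integer L-shaped algorithm for the capacitated vehicle routing problem with stochastic demands. \emph{Operations Research}, 50(3).

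\bibitem[Legault et~al.(2025)]{LJCC25}
Legault, R., Jodiawan, P., C\^ot\'e, J.-F., and Coelho, L.~C. (2025). Superadditivity-based valid inequalities and asymptotic bounds for the vehicle routing problem with stochastic demands. arXiv:2508.05877.

\bibitem[Letchford and Salazar-Gonz\'alez(2015)]{LS15}
Letchford, A.~N. and Salazar-Gonz\'alez, J.-J. (2015). Stronger multi-commodity flow formulations of the capacitated vehicle routing problem. \emph{European Journal of Operational Research}, 244(3).

\bibitem[Ota and Fukasawa(2025)]{OF25}
Ota, M.~J. and Fukasawa, R. (2025). On vehicle routing problems with stochastic demands -- Generic disaggregated integer L-shaped formulations. arXiv:2510.04043.

\bibitem[Ota and Fukasawa(2026)]{OF26}
Ota, M.~J. and Fukasawa, R. (2026). On vehicle routing problems with stochastic demands -- Scenario-optimal recourse policies. arXiv:2604.02496.

\bibitem[Parada et~al.(2022)]{PLCG22}
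Parada, L., Legault, R., C\^ot\'e, J.-F., and Gendreau, M. (2022). The disaggregated integer L-shaped method for the stochastic vehicle routing problem. arXiv:2212.06962.

\bibitem[Schrijver(1986)]{Sc86}
Schrijver, A. (1986). \emph{Theory of Linear and Integer Programming}. Wiley.

\end{thebibliography}

\end{document}
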